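\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\z}{\mathbf{z}}

\title{The time complexity of approximating sufficient reasons for decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Assuming the Exponential Time Hypothesis, we determine the time needed to approximate the minimal size of a $\delta$-sufficient reason for a decision tree with $s$ leaves, when a constant or polynomial loss in $\delta$ is allowed. This time is $2^{s^{\tau\pm o(1)}}$, where $\tau$ is given explicitly in terms of the binary entropy function.
\end{abstract}

\section{Introduction}

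When a classifier makes a decision about an input, it is natural to ask which features of the input are responsible. \emph{Sufficient reasons}~\cite{shih} are one formal answer to this question. We study their probabilistic version~\cite{waldchen,arenas}.

Take a Boolean function $\mathcal{M}\colon\{0,1\}^n\to\{0,1\}$, an input $x$, and a set $S\subseteq\{1,\ldots,n\}$. Keep the coordinates of $x$ that belong to $S$, and replace the others by independent uniform bits. The \emph{precision} of $S$ is the probability that the value of $\mathcal{M}$ does not change. A set of precision at least $\delta$ is called a \emph{$\delta$-sufficient reason} for $x$ under $\mathcal{M}$. A useful explanation should be both small and precise.

Such explanations are hard to find even for decision trees. Minimizing the size of a $\delta$-sufficient reason for a tree is NP-hard, as shown by Barcel\'o et al.~\cite{barcelo} for $\delta=1$ and by Arenas et al.~\cite{arenas} for every fixed $\delta\in(0,1)$. On the positive side, Bounia and Koriche~\cite{bounia} analyze greedy algorithms whose guarantees depend on the instance. Ordyniak et al.~\cite{ordyniak} show that the problem is fixed-parameter tractable in the smaller of the numbers of positive and negative leaves. For linear models, Subercaseaux et al.~\cite{linear} obtain a polynomial-time algorithm by allowing a small change in $\delta$.

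The work closest to ours is that of Kozachinskiy~\cite{koz}, who carried over to decision trees an inapproximability result of W\"aldchen et al.~\cite{waldchen} for circuits. He proved that, unless SAT has a quasi-polynomial-time algorithm, polynomial time is not enough to tell instances with a $(1-\varepsilon)$-sufficient reason of size at most $n^\varepsilon$ from instances where all $\varepsilon$-sufficient reasons have size at least $n-n^\varepsilon$. This is sometimes quoted as NP-hardness~\cite{koriche}, but the reduction turns $m$ clauses into a tree with $s=2^{O(\log^2 m)}$ leaves. Even under the Exponential Time Hypothesis (ETH), it gives a lower bound of only $2^{2^{\Omega(\sqrt{\log s})}}$ on the running time.

We determine how much time this problem takes, and how much time is saved when the two precisions are moved further apart. Fix rational numbers $\varepsilon\in(0,1/2)$, $\kappa\in(0,1)$ and $a,b\ge0$. In the \emph{gap problem}, we are given a decision tree $T$ with $s$ leaves over $n$ variables, together with $x\in\{0,1\}^n$. We have to tell apart the following cases:
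\begin{itemize}
\item (yes) $x$ has a $(1-\varepsilon s^{-a})$-sufficient reason under $T$ of size at most $n^\kappa$;
\item (no) every $\varepsilon s^{-b}$-sufficient reason for $x$ under $T$ has size at least $n-n^\kappa$.
\end{itemize}
The problem of~\cite{koz} is the case $a=b=0$, $\kappa=\varepsilon$.

Let $H$ be the binary entropy function. Define $\beta=\beta(a)$ by
\begin{equation}\label{beta}
(1+a)\,H\!\left(\frac{\beta}{1+a}\right)=1,\qquad 0<\beta\le\frac{1+a}{2}.
\end{equation}
The function $(1-H(\theta))/\theta$ strictly increases from $0$ to $1$ on $[1/2,1]$. So for $0\le b<\beta$ we can define $\theta\in[1/2,1)$ and $f=f(a,b)>0$ by
\begin{equation}\label{curve}
b=\beta\cdot\frac{1-H(\theta)}{\theta},\qquad f=\beta\cdot\frac{H(\theta)}{\theta}.
\end{equation}

\begin{theorem}\label{main}
Let $b<\beta(a)$, and put $\tau=\min\{\kappa,f(a,b)\}$.
\begin{itemize}
\item For every $\tau'>\tau$, the gap problem can be solved in time $2^{O(s^{\tau'})}\mathrm{poly}(n)$.
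\item Under ETH, it cannot be solved in time $2^{O(s^{\tau'})}\mathrm{poly}(n)$ for any $\tau'<\tau$. Unless $\mathrm{P}=\mathrm{NP}$, it cannot be solved in polynomial time. Both lower bounds hold already for trees with $s\le 2n$.
\end{itemize}
\end{theorem}

We have $\beta(0)=1/2$ and $f(0,0)=1$. Hence the theorem of~\cite{koz} holds under $\mathrm{P}\ne\mathrm{NP}$, and under ETH the search through all sets of size at most $n^\varepsilon$ is essentially optimal for its problem. As $b$ grows, the exponent falls along a curve:
\[
\begin{array}{c|ccccc}
b&0&0.01&0.1&0.25&0.4\\\hline
f(0,b)\text{ (rounded)}&1&0.879&0.595&0.327&0.119
\end{array}
\]
A smaller error in the yes case also saves time: $f(a,0)=2\beta(a)$, which is about $0.44$ for $a=1$. The restriction $b<\beta(a)$ loses nothing. Indeed, $f$ tends to $0$ as $b$ approaches $\beta$, and increasing $b$ only makes the problem easier. So for $b\ge\beta$ the first item holds with $\tau=0$.

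The algorithm behind the upper bound does more than separate the two cases. It finds a reason of almost optimal size.

\begin{theorem}\label{alg}
Let $b<\beta(a)$ and $\eta>0$. Given $T$ and $x$, one can find in time $2^{O(s^{f(a,b)+\eta})}\mathrm{poly}(n)$ an $\varepsilon s^{-b}$-sufficient reason of size at most $(1+\eta)\,\mathrm{opt}$, where $\mathrm{opt}$ is the minimal size of a $(1-\varepsilon s^{-a})$-sufficient reason.
\end{theorem}

Several ideas in the lower bound are borrowed. Encoding a bit by a block of variables that is either fixed or left random comes from~\cite{waldchen}. From~\cite{koz} we take the padding by a long conjunction, and the use of random address bits that are unprofitable to fix. Almost-linear PCPs with few free bits were combined with dispersers by Chalermsook et al.~\cite{cln} in their trade-off between time and approximation for independent sets, and we follow the same route. What we add is a way to run such a verifier with very small decision trees, the analysis of the address bits that gives \eqref{curve}, and the matching algorithm.

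Section~\ref{prelim} fixes notation. Section~\ref{inter} derives the lower bounds from the hardness of an intermediate problem, which is proved in Section~\ref{hard}. Section~\ref{upper} contains the algorithm and completes the proof of Theorem~\ref{main}.

\section{Preliminaries}\label{prelim}

Logarithms are binary. The \emph{density} of a subset of a finite set is the fraction of the elements that it contains. Constants used by algorithms are taken to be rational. We use ETH in the following form, which is a consequence of the sparsification lemma~\cite{ipz}: satisfiability of 3-CNFs with $m$ clauses cannot be decided in deterministic time $2^{o(m)}$.

In a \emph{decision tree}, each inner node queries a variable and has one child for each of the two answers. Each leaf carries an output, $0$ or $1$. The tree \emph{accepts} an input if the input reaches a $1$-leaf. The \emph{size} of the tree is its number of leaves. Repeated queries along a path can be removed without increasing the size.

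For a set $S$ of variables, let $\z_S$ be the random input that equals $1$ on $S$ and has independent uniform bits elsewhere. If $T(1^n)=1$, then the precision of $S$ for the input $1^n$ is $\Pr[T(\z_S)=1]$.

We use the standard estimates
\begin{equation}\label{ent}
\sum_{i\le\rho t}\binom ti\le 2^{H(\rho)t}\quad(0\le\rho\le 1/2),\qquad
\frac{2^{H(r/t)t}}{t+1}\le\binom tr\le 2^{H(r/t)t}.
\end{equation}

Graphs may have loops, and a vertex with a loop belongs to no independent set. We write $\alpha(G)$ for the largest \emph{density} of an independent set in $G$.

A \emph{$\lambda$-expander} is a regular multigraph whose normalized adjacency matrix has all eigenvalues in $[0,\lambda]$, apart from a single eigenvalue $1$. There is an absolute integer constant $c_0$ such that, for every fixed $\lambda\in(0,1/2]$, one can construct in polynomial time $\lambda$-expanders on any number of vertices, all of the same degree $d\le\lambda^{-c_0}$. To get them, add loops to constant-degree expanders (see, e.g.,~\cite{dinur}) and take a power.

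\begin{proposition}[\cite{afwz}]\label{walk}
Let $I$ be a set of vertices of density $\mu$ in a $\lambda$-expander. The fraction of walks with $j$ vertices that stay in $I$ is between $\mu^j$ and $(\mu+\lambda)^j$.
\end{proposition}

Indeed, this fraction is $\mu\langle e,P^{j-1}e\rangle$, where $P$ is the normalized adjacency matrix restricted to $I$, and $e$ is the constant unit vector on $I$. The matrix $P$ is positive semidefinite, has norm at most $\mu+\lambda$, and satisfies $\langle e,Pe\rangle\ge\mu$. The upper bound is then immediate, and the lower bound follows from Jensen's inequality.

\section{Intermediate problem}\label{inter}

The intermediate problem concerns a large family of very small trees over common variables. In one case, fixing some variables to $1$ makes all the trees accept with high probability. In the other case, no input is accepted by many of them.

\begin{theorem}\label{family}
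Fix $C>1$ and $\eta>0$. There is a polynomial-time algorithm that, given a 3-CNF $\psi$ with $m$ clauses ($m$ large enough), outputs a list of families $(V_w)_{w\in\{0,1\}^t}$, where $t=\lceil C\log m\rceil$. Each $V_w$ is a decision tree of size at most $m^\eta$, and all these trees are over the same set of at most $m^{1+\eta}$ variables. Moreover:
\begin{itemize}
\item if $\psi$ is satisfiable, then for some family in the list and some set $S$, with probability at least $1-2^{-t}$ all trees of the family accept $\z_S$;
\item if $\psi$ is unsatisfiable, then in each family in the list, each input is accepted by $V_w$ for at most $m^{1+\eta}$ words $w$.
\end{itemize}
\end{theorem}

The constant $C$ can be arbitrarily large compared to $\eta$. We postpone the proof to Section~\ref{hard} and show how the theorem is used.

\begin{proof}[Theorem~\ref{family} $\implies$ the lower bounds in Theorem~\ref{main}]
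Fix $0<\varphi<\tau$. In polynomial time, we will turn a 3-CNF $\psi$ with $m$ clauses into a list of instances of the gap problem with
\[n=\lceil m^{1/\varphi}\rceil,\qquad n\le s\le 2n.\]
If $\psi$ is satisfiable, at least one of them will be a yes instance. Otherwise, all of them will be no instances. This is enough. We can run an algorithm for the gap problem on the whole list, stopping any run that exceeds its time bound. A polynomial-time algorithm then gives $\mathrm{P}=\mathrm{NP}$. An algorithm with exponent $\tau'<\tau$ decides $\psi$ in time $2^{o(m)}$, once we take $\varphi>\tau'$.

\medskip
\emph{Parameters.} Choose $\theta'\in(\theta,1)$ close to $\theta$, then $\beta'<\beta$ close to $\beta$, and then a small $\eta>0$. Put $\rho=\beta'/(1+a)<1/2$. By \eqref{beta} and \eqref{curve}, these choices can be made so that
\begin{gather}
b<\beta'\,\frac{1-H(\theta')}{\theta'},\qquad
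\varphi(1+\eta)<\min\Big\{\kappa,\ \beta'\,\frac{H(\theta')}{\theta'}\Big\},\label{par1}\\
(1+a)H(\rho)+\varphi\eta<1.\label{par2}
\end{gather}
Apply Theorem~\ref{family} with this $\eta$ and with $C=(1+a)/\varphi$. Set $\ell=(\log m)/\varphi$, so that $n=\lceil 2^\ell\rceil$ and $t=\lceil(1+a)\ell\rceil$. Finally, set
\[r=\lfloor\beta'\ell\rfloor,\qquad h=\lfloor r/\theta'\rfloor.\]
Note that $1\le r\le\rho t$ for large $m$.

\medskip
\emph{The tree.} For each family $(V_w)$ in the list, we build one tree $T$. Its variables are the variables of the family, $t$ new \emph{address bits}, and further new variables that bring the total to $n$. This is possible because $m^{1+\eta}\le n^\kappa$ by \eqref{par1}.

The tree $T$ reads the address bits in order, until it has seen $r$ zeros or has read all $t$ bits. The \emph{address} $w$ is the word that was read, padded with ones to length $t$. Then:
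\begin{itemize}
\item if $w$ has $r$ zeros, $T$ runs $V_w$;
\item if $w=1^t$, then $T$ reads the remaining variables one by one, rejects at the first zero, and accepts if there is none;
\item in all other cases, $T$ rejects.
\end{itemize}
The instance is $(T,1^n)$, and we have $T(1^n)=1$. The addresses are exactly the words with at most $r$ zeros, so by \eqref{ent} there are at most $2^{H(\rho)t}$ of them. By \eqref{par2},
\begin{equation}\label{few}
2^{H(\rho)t}\,m^\eta=o(2^\ell).
\end{equation}
The path of $1^n$ has length $n$. Hence $n\le s\le n+o(n)$, and in particular $s=\Theta(2^\ell)$.

\medskip
\emph{The satisfiable case.} Take the family and the set $S$ given by Theorem~\ref{family}. Then $|S|\le m^{1+\eta}\le n^\kappa$, and $S$ contains no address bit. The tree $T$ can reject $\z_S$ only if the address bits contain fewer than $r$ zeros, or if some $V_w$ rejects. By \eqref{few}, this has probability at most
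\[\big(2^{H(\rho)t}+1\big)\,2^{-t}=o(2^\ell)\cdot2^{-(1+a)\ell}=o(s^{-a}).\]
So for large $m$ we get a yes instance.

\medskip
\emph{The unsatisfiable case.} Take any family in the list and any set $S$ of variables of $T$. Condition on the values of $\z_S$ outside the address bits; this does not affect the distribution of the address bits. Let $W$ be the set of addresses $w$ with $r$ zeros such that $V_w$ accepts. Then $|W|\le m^{1+\eta}$, which is at most $2^{H(\theta')h}$ by \eqref{par1}.

Call an address bit \emph{free} if it is not in $S$. Only free bits can be zero. We split $W$ according to the number of free bits that $T$ reads on the way to an address.

If $T$ sees $r$ zeros after reading at most $h$ free bits, then there are at least $r\ge\theta'h$ zeros among the first $h$ free bits (or among all of them, if there are fewer than $h$). By \eqref{ent}, applied to the number of ones, this has probability at most $2^{-(1-H(\theta'))h}$.

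An address that requires reading more than $h$ free bits is reached with probability at most $2^{-h}$. So all such addresses in $W$ together have probability at most $|W|\,2^{-h}\le 2^{-(1-H(\theta'))h}$.

If $T$ accepts, then either the address is in $W$ or the input is $1^n$. Therefore,
\[\Pr[T(\z_S)=1]\le 2\cdot2^{-(1-H(\theta'))h}+2^{-(n-|S|)}.\]
The first term is $o(s^{-b})$ by \eqref{par1}. If $|S|<n-n^\kappa$, so is the second. Thus, for large $m$, we get a no instance.
\end{proof}

\section{Proof of Theorem~\ref{family}}\label{hard}

We need two lemmas. The first one gives sparse graphs of almost linear size in which independent sets are hard to approximate. It is essential that $\xi$ does not depend on $\gamma$.

\begin{lemma}\label{graph}
For every $\eta\in(0,1)$ there is $\xi>0$ such that the following holds for every $\gamma>0$. Given a 3-CNF $\psi$ with $m$ clauses ($m$ large enough) and an integer $M\in[m^{1+\eta},m^2]$, one can construct in polynomial time a graph $G$ with $M$ vertices and maximum degree at most $m^\eta$ such that
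\begin{itemize}
\item if $\psi$ is satisfiable, then $\alpha(G)\ge m^{-\gamma}$;
\item if $\psi$ is unsatisfiable, then $\alpha(G)\le m^{-\xi}$.
\end{itemize}
\end{lemma}

The second lemma assigns a constant number of points to each word, so that few words have all their points in a given sparse set.

\begin{lemma}\label{disp}
For all $\delta,\xi>0$ there are positive integers $d,K$ such that the following holds for all large $t$ and all positive multiples $v\le t$ of $d$. There are polynomial-time computable maps $h_1,\ldots,h_K\colon\{0,1\}^t\to\{0,1\}^v$ such that, for every $Y\subseteq\{0,1\}^v$ of density at most $2^{-\xi t}$, at most $2^{v+\delta t}$ words $w$ satisfy $h_1(w),\ldots,h_K(w)\in Y$.
\end{lemma}

\bigskip
\textbf{Deriving the theorem from the lemmas.}
The constants are chosen in the following order.
\begin{enumerate}
\item Take $\eta_1\in(0,\eta/4]$ with $1+2\eta_1<\min\{C,2\}$.
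\item Take $\xi$ from Lemma~\ref{graph}, applied with $\eta_1$.
\item Take $d,K$ from Lemma~\ref{disp}, applied with $\eta_1/(2C)$ and $\xi/(4C)$ in the roles of $\delta$ and $\xi$.
\item Set $\gamma=\min\{\xi/6,\ \eta_1/(4K)\}$.
\end{enumerate}
Let $v$ be the least multiple of $d$ with $2^v\ge m^{1+\eta_1}$, and let $M=2^v=O(m^{1+\eta_1})$. For large $m$ we have $M\le m^2$ and $v\le t\le 2C\log m$. Let $G$ be the graph from Lemma~\ref{graph}. We identify both its vertex set and $\{0,1\}^v$ with the field $\F$ of $M$ elements. Lemma~\ref{disp} gives maps $h_1,\ldots,h_K\colon\{0,1\}^t\to\F$ such that, for every $Y\subseteq\F$ of density at most $m^{-\xi/2}$,
\begin{equation}\label{capture}
\big|\{w\mid h_1(w),\ldots,h_K(w)\in Y\}\big|\le M m^{\eta_1}\le m^{1+\eta}.
\end{equation}

\emph{The list.} We cover $\F$ by shifts of a large independent set, in the spirit of Lautemann~\cite{lautemann}. Fix $R\subseteq\F$ of size $\lceil m^{2\gamma}\rceil$, and let $c=\lceil3/\gamma\rceil$. Consider all sets of the form
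\[D=\bigcup_{i=1}^c(p_i+q_iR),\qquad p_i,q_i\in\F.\]
There are at most $M^{2c}=\mathrm{poly}(m)$ of them, and each has size at most $m^{3\gamma}$. The list will contain one family for each $D$.

We claim that for every $I\subseteq\F$ of density at least $m^{-\gamma}$, one of these sets $D$ satisfies
\begin{equation}\label{cover}
(g+D)\cap I\ne\varnothing\quad\text{for all }g\in\F.
\end{equation}
Choose all $p_i,q_i$ independently and uniformly. For fixed $g$ and $i$, the points $g+p_i+q_iy$, where $y\in R$, are uniform and pairwise independent. The expected number of them in $I$ is at least $m^\gamma$. By Chebyshev's inequality, they all miss $I$ with probability at most $m^{-\gamma}$. So $g+D$ misses $I$ with probability at most $m^{-3}$. A union bound over the $M\le m^2$ elements $g$ proves the claim.

\medskip
\emph{The trees.} Give each vertex of $G$ its own \emph{block} of $B=2t$ variables. In total there are $MB\le m^{1+\eta}$ variables. Given an input, call a vertex \emph{active} if its block contains a zero. To \emph{scan} a set of $j$ vertices means to read the variables of their blocks, in a fixed order, until the first zero. A scan either finds an active vertex or shows that the set has none. It is a decision tree of size $jB+1$.

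For a set $D$ as above and $w\in\{0,1\}^t$, the tree $V_w$ works as follows.
\begin{enumerate}
\item For $i=1,\ldots,K$, scan $h_i(w)+D$. If there is no active vertex, reject. Otherwise, let $u_i$ be the vertex found.
\item Scan the set of all neighbors of $u_1,\ldots,u_K$. Accept if none of them is active, and reject otherwise.
\end{enumerate}
For large $m$, the size of $V_w$ is at most
\[(m^{3\gamma}B+1)^K\,(Km^{\eta_1}B+1)\le m^{4\gamma K}\,m^{2\eta_1}\le m^\eta.\]
The whole list can be constructed in polynomial time.

Suppose that $\psi$ is satisfiable. Take an independent set $I$ of density at least $m^{-\gamma}$ and a set $D$ satisfying \eqref{cover}. Let $S$ be the union of the blocks of the vertices outside $I$. With probability at least $1-M2^{-B}\ge1-2^{-t}$, the set of vertices active in $\z_S$ is exactly $I$. In that event every $V_w$ accepts: the first step succeeds by \eqref{cover}, and the second succeeds because $I$ is independent.

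Suppose now that $\psi$ is unsatisfiable. Fix any $D$ and any input. Let $J$ be the set of active vertices with no active neighbor. This set is independent, so $J+D$ has density at most $m^{3\gamma-\xi}\le m^{-\xi/2}$. If $V_w$ accepts, then $u_1,\ldots,u_K\in J$. As $\F$ has characteristic $2$, it follows that $h_1(w),\ldots,h_K(w)\in J+D$. By \eqref{capture}, this happens for at most $m^{1+\eta}$ words $w$. Theorem~\ref{family} follows.

\bigskip
\textbf{Proof of Lemma~\ref{graph}.}
This proof combines known constructions. We give the details because we need to control the size and the degree together.

A \emph{label cover} instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e\colon\Sigma\to\Sigma$ for each edge $e$. A labeling $\Lambda\colon U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\Lambda(v))=\Lambda(u)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

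\begin{theorem}[Moshkovitz and Raz~\cite{mr}]\label{mr}
For every constant $\delta>0$ there is a polynomial-time reduction from 3-CNFs with $m$ clauses to label cover instances with at most $m^{1+o(1)}$ edges and an alphabet of constant size. Satisfiable formulas go to instances of value $1$, and unsatisfiable formulas go to instances of value at most $\delta$.
\end{theorem}

\emph{Step 1: constant degree.} We may assume that the multigraph in Theorem~\ref{mr} is regular of constant degree. To see this, partition $E$ according to the endpoint in $U$, and put a $\lambda$-expander of degree $d$ on each part. Let $P$ be the normalized adjacency matrix of the resulting multigraph on $E$. Define $Q$ in the same way from the endpoints in $V$. Both sides of the new instance are copies of $E$. For each $e\in E$, each $P$-neighbor $e'$ of $e$ and each $Q$-neighbor $e''$ of $e$ (counted with multiplicity), we add an edge $(e',e'')$ with the map $\pi_e$. The new instance is $d^2$-regular, and it has value $1$ if the old one does.

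Given a labeling of the new instance, let $\chi_y$ and $\chi'_y$ be the indicator functions of the label $y$ on the two sides. The fraction of satisfied edges is
\[\E_{e\in E}\sum_{y,y'\,:\,\pi_e(y')=y}(P\chi_y)(e)\cdot(Q\chi'_{y'})(e).\]
Each of $P,Q$ is within $\lambda$, in operator norm, of the operator that averages over the parts. Replacing $P,Q$ by these operators changes the expression by at most $2\lambda|\Sigma|^2$. The result is the expected fraction of old edges satisfied when each old vertex independently takes the label of a random element of its part. So the value grows by at most $2\lambda|\Sigma|^2$, which is arbitrarily small for a suitable constant $\lambda$.

\medskip
\emph{Step 2: a constant gap.} Fix an integer $k\ge2$. We construct a graph $G_0$ with at most $m^{1+o(1)}$ vertices and constant degree such that
\begin{equation}\label{base}
\alpha(G_0)\ge2^{-3k}\ \text{ if $\psi$ is satisfiable},\qquad \alpha(G_0)\le2^{-k^2}\ \text{ otherwise}.
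\end{equation}
We use the test of Samorodnitsky and Trevisan~\cite{st}, with the analysis of H\aa stad and Wigderson~\cite{hw}. Put $\rho=1/(2k^2)$. Take a regular label cover instance of constant degree with soundness parameter $\delta=4\rho\cdot2^{-2k^2}$.

For each $u\in U\cup V$, the test is given a table $A_u\colon\F_2^\Sigma\to\{-1,1\}$. The tables are \emph{odd}, meaning that $A_u(p+\mathbf{1})=-A_u(p)$, where $\mathbf{1}$ is the all-ones vector. The test picks a uniform $u\in U$ and then, independently:
\begin{itemize}
\item $k$ uniform edges $e_j=(u,v_j)$ incident to $u$;
\item $2k$ uniform vectors $p_1,\ldots,p_k,q_1,\ldots,q_k\in\F_2^\Sigma$;
\item $k^2$ vectors $\nu_{ij}\in\F_2^\Sigma$, whose coordinates are independent and equal to $1$ with probability $\rho$.
\end{itemize}
It passes if all the $k^2$ products
\[X_{ij}=A_u(p_i)\,A_{v_j}(q_j)\,A_{v_j}(q_j+p_i\circ\pi_{e_j}+\nu_{ij})\]
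are equal to $1$.

If $\Lambda$ satisfies all edges, set $A_u(p)=(-1)^{p(\Lambda(u))}$. Then $X_{ij}=(-1)^{\nu_{ij}(\Lambda(v_j))}$, so the test passes with probability at least $1-k^2\rho=1/2$.

Now let the value be at most $\delta$. For any odd tables, the test passes with probability
\begin{equation}\label{expand}
2^{-k^2}\sum_{Z\subseteq\{1,\ldots,k\}^2}\E\prod_{(i,j)\in Z}X_{ij}.
\end{equation}
Consider a nonempty $Z$. By symmetry, assume that $(1,1)\in Z$. Let $\omega$ denote all the random choices, including $u$, other than $e_1,p_1,q_1,\nu_{11}$. The factors with $j\ne1$ depend only on $\omega,p_1$. The factors with $j=1$ and $i\ne1$ depend only on $\omega,e_1,q_1$. Hence the product has the form
\[\Phi_\omega(p_1)\,\Psi_{\omega,e_1}(q_1)\,A_{v_1}(q_1+p_1\circ\pi_{e_1}+\nu_{11}),\]
where $\Phi_\omega$ and $\Psi_{\omega,e_1}$ take values $\pm1$. For $Y\subseteq\Sigma$, let $Y^*$ be the set of labels with an odd number of $\pi_{e_1}$-preimages in $Y$. Expanding $A_{v_1}$ in the Fourier basis, we find that the average of the product over $p_1,q_1,\nu_{11}$ is
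\[\sum_{Y\subseteq\Sigma}\widehat{A}_{v_1}(Y)\,\widehat\Psi_{\omega,e_1}(Y)\,\widehat\Phi_\omega(Y^*)\,(1-2\rho)^{|Y|}.\]
Since $A_{v_1}$ is odd, only sets $Y$ of odd size contribute, and for them $Y^*\ne\varnothing$. We apply the Cauchy--Schwarz inequality, Parseval's identity for $\Psi_{\omega,e_1}$, and the bound $(1-2\rho)^{2|Y|}\le1/(4\rho|Y|)$. This gives
\begin{equation}\label{cs}
\Big(\E\prod_{(i,j)\in Z}X_{ij}\Big)^2\le\frac1{4\rho}\;\E_{\omega,e_1}\sum_{|Y|\text{ odd}}\frac{\widehat A_{v_1}(Y)^2\,\widehat\Phi_\omega(Y^*)^2}{|Y|}.
\end{equation}

Consider the following random labeling. A vertex $v\in V$ draws $Y$ with probability $\widehat A_v(Y)^2$ and takes a uniform element of $Y$. A vertex $u\in U$ draws $\omega$ conditioned on $u$, draws $Y'$ with probability $\widehat\Phi_\omega(Y')^2$, and takes any element of $Y'$ (any label, if $Y'$ is empty). Given that $Y'=Y^*$, the edge $e_1$ is satisfied with probability at least $1/|Y|$. By regularity, $e_1$ is a uniform edge. So the expectation on the right of \eqref{cs} is at most $\delta$. Thus every nonempty $Z$ contributes at most $\sqrt{\delta/(4\rho)}=2^{-k^2}$ to the sum in \eqref{expand}, and the test passes with probability at most $2\cdot2^{-k^2}$.

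Let $G_0$ be the graph associated with this test as in Feige et al.~\cite{fglss}. Namely, the random choices of the test can be generated from a uniform \emph{seed}, consisting of $u$ and an element of a set of constant size. A vertex of $G_0$ is a seed together with one of the $4^k$ sequences of values for $A_u(p_1),\ldots,A_u(p_k)$ and $A_{v_1}(q_1),\ldots,A_{v_k}(q_k)$. Through the equations $X_{ij}=1$ and oddness, a vertex prescribes values to all table entries read by the test and to their shifts by $\mathbf{1}$. Two vertices are adjacent if their prescriptions conflict. A vertex that conflicts with itself has a loop.

Each table is read for a constant number of seeds, so $G_0$ has constant degree. An independent set contains at most one vertex per seed. Its prescriptions extend to odd tables that pass the test on all its seeds. Conversely, odd tables give an independent set with one vertex for each seed on which they pass. Hence $\alpha(G_0)$ is $4^{-k}$ times the largest probability of passing, and \eqref{base} follows.

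\medskip
\emph{Step 3: a polynomial gap.} We apply the derandomized graph product of Alon et al.~\cite{afwz}. Set $\zeta=\eta/(2c_0)$ and $\xi=\zeta/2$. Given $\gamma$, choose $k\ge2$ with $3\zeta/k<\gamma$, and take $G_0$ from Step~2. Put a $2^{-k^2}$-expander of degree $d\le2^{c_0k^2}$ on the vertices of $G_0$. Let $j=\lceil\zeta(\log m)/k^2\rceil$, so that $d^{j-1}\le m^{\eta/2}$.

The vertices of a new graph $G_1$ are the walks with $j$ vertices in the expander. Two walks, possibly equal, are adjacent if a vertex of one is adjacent in $G_0$ to a vertex of the other. There are at most $m^{1+\eta/2+o(1)}$ walks. At most $jd^{j-1}$ of them pass through any given vertex, so $G_1$ has degree $O(j^2d^{j-1})$, which is at most $m^\eta$ for large $m$.

A set of walks is independent in $G_1$ exactly when the vertices visited by these walks form an independent set in $G_0$. By Proposition~\ref{walk} and \eqref{base}, in the satisfiable and unsatisfiable cases we get, respectively,
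\[\alpha(G_1)\ge2^{-3kj}=\Omega(m^{-3\zeta/k}),\qquad \alpha(G_1)\le\big(2\cdot2^{-k^2}\big)^j\le2^{-k^2j/2}\le m^{-\xi}.\]
Finally, let $G$ consist of as many disjoint copies of $G_1$ as fit into $M$ vertices, with a loop on each remaining vertex. Then $\alpha(G_1)/2\le\alpha(G)\le\alpha(G_1)$, which proves the lemma. \qed

\bigskip
\textbf{Proof of Lemma~\ref{disp}.}
We start from the following dispersers.

\begin{theorem}[Zuckerman~\cite{zuckerman}]\label{zuc}
For every $\delta>0$ and $\sigma=\sigma(t)\in(0,1)$ there are polynomial-time computable maps $g_1,\ldots,g_{K_0}\colon\{0,1\}^t\to\{0,1\}^{u}$, with $K_0=O(1+t/\log(1/\sigma))$ and $u=\Omega(t)$, such that $\bigcup_i g_i(W)$ has density at least $\sigma$ for every set $W$ of at least $2^{\delta t}$ words. The implied constants depend only on $\delta$.
\end{theorem}

Their outputs are too short for us. We lengthen them by repeated application, as is done for extractors in~\cite{wz}. Choose $d$, depending only on $\delta$, so that the output length in Theorem~\ref{zuc} is at least $t/d$. Truncating the outputs preserves the stated property, so we may take $u=v/d$. Put $\mu=2^{-\xi t/d}$ and apply the theorem with $\sigma=\sqrt\mu$. Then $K_0$ is bounded by a constant, and by repeating maps we may assume that it equals this constant. Write $\Gamma(w)=\{g_1(w),\ldots,g_{K_0}(w)\}$. A set of density at most $\mu$ contains $\Gamma(w)$ for at most $2^{\delta t}$ words $w$.

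We show by induction on $i$ that a set $Y\subseteq(\{0,1\}^u)^i$ of density at most $\mu^i$ contains the Cartesian power $\Gamma(w)^i$ for at most
\[N_i=2^{\delta t}\big(1+2^u+\ldots+2^{(i-1)u}\big)\]
words $w$. The case $i=1$ was just noted. For $i>1$, call $y\in\{0,1\}^u$ \emph{heavy} if the set $Y_y=\{y'\mid(y,y')\in Y\}$ has density greater than $\mu^{i-1}$. The set of heavy elements has density at most $\mu$. If $\Gamma(w)^i\subseteq Y$, then either all elements of $\Gamma(w)$ are heavy, or $\Gamma(w)^{i-1}\subseteq Y_y$ for some $y$ that is not heavy. So there are at most $2^{\delta t}+2^uN_{i-1}=N_i$ such words.

We have $\mu^d=2^{-\xi t}$ and $N_d\le2^{v+\delta t}$. Thus the $K=K_0^d$ maps $w\mapsto(g_{i_1}(w),\ldots,g_{i_d}(w))$ have the required property. \qed

\section{Proof of Theorem~\ref{alg}}\label{upper}

By flipping variables and outputs, we may assume that $x=1^n$ and $T(x)=1$. We also remove repeated queries, keeping the notation $s$ for the original size. Let $\ell=\log s$. Asymptotic notation refers to $s\to\infty$; trees of bounded size are handled by trying all sets of their variables. Let $S$ be a $(1-\varepsilon s^{-a})$-sufficient reason of size $\mathrm{opt}$. By minimality, all its variables occur in $T$.

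By the \emph{variables of a leaf} we mean those queried on the path to it. A leaf is \emph{reachable} under a set $R$ if no variable of $R$ is answered $0$ on this path. In that case $\z_R$ reaches the leaf with probability $2^{-j}$, where $j$ is the number of its variables outside $R$. In particular, the precision of a given set can be computed in polynomial time.

The key fact is that, after some more variables are fixed, a small collection of leaves carries enough probability.

\begin{lemma}\label{leaves}
For every $\eta>0$ and all large $s$, there are a set $R$ of variables and a set $\cL$ of at most $s^{f+\eta}$ $1$-leaves such that:
\begin{itemize}
\item each leaf in $\cL$ is reachable under $R$ and has $O(\ell)$ variables outside $S$;
\item $\z_R$ reaches $\cL$ with probability at least $\varepsilon s^{-b}$.
\end{itemize}
\end{lemma}

\textbf{The algorithm, assuming Lemma~\ref{leaves}.}
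For a set $\cL$ of leaves, let $S(\cL)$ consist of the variables that are queried on the path to some leaf of $\cL$ and are answered $0$ on none of these paths. Put $N=s^{f+\eta/2}$. (By slightly decreasing $\eta$, we may assume that this exponent is rational.) The algorithm considers the following candidates:
\begin{itemize}
\item all sets of at most $N$ variables occurring in $T$;
\item the sets $S(\cL)$, for all sets $\cL$ of at most $N$ leaves.
\end{itemize}
It returns a smallest candidate of precision at least $\varepsilon s^{-b}$. This takes time $s^{O(N)}\mathrm{poly}(n)$, which is within the required bound.

If $\mathrm{opt}\le N$, then $S$ itself is a candidate, and its precision is large enough because $\varepsilon<1/2$. Otherwise, take $R$ and $\cL$ from Lemma~\ref{leaves}, applied with $\eta/4$. Each leaf of $\cL$ is reachable under $S(\cL)$, and each of its variables that lies in $R$ also lies in $S(\cL)$. So each leaf of $\cL$ is at least as likely under $S(\cL)$ as under $R$. Hence $S(\cL)$ has precision at least $\varepsilon s^{-b}$. Moreover,
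\[|S(\cL)|\le|S|+O(\ell\, s^{f+\eta/4})\le\mathrm{opt}+\eta N\le(1+\eta)\,\mathrm{opt}.\]
This proves Theorem~\ref{alg}.

The first item of Theorem~\ref{main} follows as well. Bounded $n$ is trivial, so assume that $2n^\kappa<n-n^\kappa$. Then the size of the set returned by the algorithm, run with $\eta\le1$, tells the two cases apart. This handles every $\tau'>f$. For $\tau'>\kappa$, note that the variables occurring in $T$ form a $1$-sufficient reason. If there are fewer than $n-n^\kappa$ of them, we answer yes. Otherwise $n=O(s)$, and we try all sets of size at most $n^\kappa$ in time $2^{O(s^\kappa\log s)}$.

\bigskip
\textbf{Proof of Lemma~\ref{leaves}.}
We apply two random restrictions. The first uses the small error of $S$ to make the paths short. The second gives up precision to reduce the number of leaves.

Given a set $R$ and a binary word $w$, we can run $T$ by answering $1$ to the queries in $R$, and answering $w_i$ to the $i$th query outside $R$. If the run arrives at a leaf without needing more letters than $w$ has, we say that $w$ \emph{leads} to this leaf under $R$.

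\medskip
\emph{Step 1: short paths.} Fix any $\beta'>\beta$ and let $d=\lceil2\beta'\ell\rceil$. We find a set $S_1$ and a set $\cL_1$ of $1$-leaves reachable under $S_1$ such that:
\begin{itemize}
\item each leaf in $\cL_1$ has $O(\ell)$ variables outside $S$, and at most $d$ outside $S_1$;
\item $\z_{S_1}$ reaches $\cL_1$ with probability at least $1/2$.
\end{itemize}

If $a=0$, then $\beta=1/2$, and we take $S_1=S$. The leaves with more than $d$ variables outside $S$ have total probability at most $s2^{-d}=o(1)$. The other reachable $1$-leaves form $\cL_1$. Their total probability is at least $1-\varepsilon-o(1)\ge1/2$.

Let $a>0$. Then $\beta/(1+a)<1/2$, so we can choose $\rho<1/2$ with $\beta<(1+a)\rho<\beta'$. By \eqref{beta}, we have $(1+a)H(\rho)>1$. Put $t=\lceil(1+a)\ell\rceil$. Call a word in $\{0,1\}^t$ \emph{bad} if it does not lead to a $1$-leaf under $S$. At most $\varepsilon s^{-a}2^t\le s$ words lead to $0$-leaves. The words that lead to no leaf get stuck at distinct inner nodes, so there are at most $s$ of them. Thus there are at most $2s$ bad words.

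Form $S_1$ by adding to $S$ each of the other variables independently with probability $1-2\rho$, and run $T$ on $\z_{S_1}$. At each query outside $S$, record whether the variable is in $S_1$, and record the answer. No variable is queried twice, so the records are independent and identically distributed. In each of them, the variable is outside $S_1$ with probability $2\rho$, and the answer is $0$ with probability $\rho$. Take the first $t$ records, adding fresh independent ones if the run ends earlier, and let $w$ be the word formed by their answers.

With probability $1-o(1)$, the number of zeros in $w$ is within $t^{2/3}$ of $\rho t$. Each word with this property has probability $2^{-H(\rho)t+o(t)}$. So $w$ is bad with probability at most
\[o(1)+2s\cdot2^{-H(\rho)t+o(t)}=o(1).\]
Also, with probability $1-o(1)$, at most $2\rho t+t^{2/3}\le d$ of the $t$ records have their variable outside $S_1$. Therefore, with probability $1-o(1)$, the run ends at a $1$-leaf with at most $t$ variables outside $S$ and at most $d$ outside $S_1$. Fix a choice of $S_1$ for which this has probability at least $1/2$, and let $\cL_1$ consist of the reachable leaves of this kind.

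\medskip
If $b=0$, we are done. Indeed, in this case $f=2\beta$. Each leaf of $\cL_1$ has probability at least $2^{-d}$, so $|\cL_1|\le2^d\le s^{f+\eta}$ when $\beta'$ is close enough to $\beta$. We take $R=S_1$ and $\cL=\cL_1$.

\medskip
\emph{Step 2: few leaves.} Let $b>0$, so that $\theta>1/2$. By \eqref{curve}, we can choose $\theta'\in(1/2,\theta)$ close to $\theta$, and then $\beta'>\beta$ close to $\beta$, so that
\begin{equation}\label{par3}
\beta'\,\frac{1-H(\theta')}{\theta'}<b,\qquad\beta'\,\frac{H(\theta')}{\theta'}<f+\eta.
\end{equation}
Apply Step~1 with this $\beta'$, and put $h=\lceil d/(2\theta')\rceil=\beta'\ell/\theta'+O(1)$.

At least half of the words in $\{0,1\}^d$ lead to $\cL_1$ under $S_1$. By Chebyshev's inequality, in at least three quarters of all words the number of zeros is within $\sqrt d$ of $d/2$. Hence there are an integer $r$ with $|r-d/2|\le\sqrt d$ and a set $W$ of words with exactly $r$ zeros, all leading to $\cL_1$, such that
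\[|W|\ge\frac{2^d}{4(d+1)}\ge\frac{1}{4(d+1)}\binom dr.\]
For large $s$ we have $r\le h\le d$, and $r/h$ tends to $\theta'$.

Introduce $d$ dummy variables. To the $i$th position of a word $w\in W$, attach the variable that receives the answer $w_i$ in the run of $w$ under $S_1$. If the run has already ended, attach the $i$th dummy variable. The $d$ variables attached to a word are distinct. Also, two different words have the same variable attached to the first position where they differ.

Let $F$ be a random set that contains each variable outside $S_1$, including the dummy ones, independently with probability $\lambda=h/d$. Say that $w\in W$ \emph{survives} if exactly $h$ of its attached variables are in $F$, and these include the $r$ variables attached to its zeros. The expected number of surviving words is
\begin{align*}
|W|\binom{d-r}{h-r}\lambda^h(1-\lambda)^{d-h}
&\ge\frac1{4(d+1)}\binom hr\binom dh\lambda^h(1-\lambda)^{d-h}\\
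&\ge\frac1{4(d+1)^2}\binom hr.
\end{align*}
The first inequality uses the identity $\binom dr\binom{d-r}{h-r}=\binom dh\binom hr$. The second uses \eqref{ent}, since $\lambda^h(1-\lambda)^{d-h}=2^{-H(h/d)d}$. Let $N_0$ be the last expression, rounded up. By \eqref{ent},
\[N_0=2^{H(\theta')h+o(\ell)}.\]
Fix $F$ with at least $N_0$ surviving words, and keep exactly $N_0$ of them. Let $\cL\subseteq\cL_1$ be the set of leaves to which they lead, and let $R=\{1,\ldots,n\}\setminus F$. Note that $S_1\subseteq R$.

Assign independent uniform bits to the variables in $F$, and assign $1$ to all others. On the original variables, this gives $\z_R$. For a kept word $w$, consider the event that its attached variables spell $w$. This event has probability exactly $2^{-h}$, and it implies that $\z_R$ reaches the leaf to which $w$ leads under $S_1$. The events of different words are disjoint, as one sees from the first position where the words differ. So all leaves of $\cL$ are reachable under $R$, and by \eqref{par3}, for large $s$,
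\[\Pr[\z_R\text{ reaches }\cL]\ge N_02^{-h}=2^{-(1-H(\theta'))h+o(\ell)}\ge s^{-b},\qquad|\cL|\le N_0\le s^{f+\eta}.\]
This proves the lemma. \qed

\end{document}
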